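# Strong convergence without viscosity for the general split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the viscosity term can be dropped from algorithms for a consistent split variational inclusion with countably many maximal monotone mappings. We consider resolvent methods that satisfy a uniform descent inequality and use the mappings in fixed mean proportions $w$, with bounded, nonsummable step lengths. Simultaneous methods, randomly sampled methods and, for finite families, cyclic methods are included. We prove that such a method converges strongly from every starting point if and only if one differential equation, determined by the problem and $w$, does. We then determine how the answer can depend on $w$: in separable spaces, the sets of good weights that occur are exactly the $G_\delta$ sets. For example, there is a problem on which Moudafi's algorithm converges strongly from every starting point precisely when its step size is irrational. For split optimization and split feasibility problems, in contrast, comparable weights always give the same answer. For optimization problems, comparability cannot be weakened.

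**Keywords:** general split variational inclusion problem; split optimization problem; split feasibility problem; strong convergence; almost-orbit; resolvent mapping

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $x^*\in C$ with $Ax^*\in Q$. The standard method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad 0<\lambda<2/\|A\|^2. \tag{1.1}$$
Moudafi [3] replaced the two sets by the zero sets of maximal monotone mappings $B$ and $K$; see also [4]. With $J^B_\beta=(I+\beta B)^{-1}$, his algorithm is
$$x_{n+1}=J^B_\beta\big(x_n-\lambda A^*(I-J^K_\beta)Ax_n\big). \tag{1.2}$$
Both algorithms converge weakly when a solution exists.

Chang and Wang [5] introduced the general split variational inclusion problem (GSVIP). Given countable families of maximal monotone mappings $B_i$ on $H_1$ and $K_i$ on $H_2$, it is
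$$\text{to find }x^*\in H_1\text{ with }0\in B_i(x^*)\text{ and }0\in K_i(Ax^*)\text{ for all }i. \tag{1.3}$$
Under conditions on the parameters, they proved strong convergence of
$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\sum_i\gamma_{n,i}J^{B_i}_{\beta_i}\big(x_n-\lambda_{n,i}A^*(I-J^{K_i}_{\beta_i})Ax_n\big), \tag{1.4}$$
where $f$ is a contraction, $\xi_n\to0$ and $\sum\xi_n=\infty$.

The viscosity term $\xi_nf(x_n)$ is there because the basic methods can fail to converge strongly. This has been established one method at a time: for averaged iterations [6], gradient flows [7], the proximal point algorithm [8], alternating projections [9], averaged projections [10], the Douglas–Rachford algorithm [11] and Cesàro means of firmly nonexpansive iterates [12]. Positive results assume symmetry, regularity or other structure; see [13–15].

These results leave a basic question unanswered. Fix a problem and set $\xi_n=0$. Does strong convergence depend on the problem alone, or can it be gained by changing the order of the mappings, the step size or the weights? Our purpose is to answer this question. We assume throughout that a solution exists. A method is called *strongly convergent* if it converges strongly from every starting point (almost surely, if it is random).

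**Only the weights matter.** Consider the methods that satisfy the descent inequality of Definition 2.3 and use the mappings in fixed mean proportions $w$, with bounded, nonsummable step lengths. Either all of them are strongly convergent or none is (Theorem 3.2). In particular, a fixed infinite average as in (1.4) may be replaced by one randomly sampled term (Theorem 3.3).

**For inclusions, the dependence on the weights is almost arbitrary.** In a separable space, the weights that give strong convergence form a $G_\delta$ set, and every $G_\delta$ set occurs for some problem (Theorem 3.5). Thus (1.2) can be strongly convergent for exactly one step size, or for exactly the irrational ones.

**For optimization, only the order of magnitude of the weights matters.** If all the mappings are subdifferentials, the weights may be changed by bounded factors, even at every step (Theorem 4.1). No unbounded change is harmless for all such problems (Theorem 4.2). For finitely many convex sets, the cyclic, simultaneous, random, remotest-set and extrapolated projection methods therefore succeed or fail together (Theorem 4.3).

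The closest earlier work compares an iteration with the orbits of a semigroup. This technique goes back to Passty [16] and to Miyadera and Kobayasi [17]. Güler [8] applied it to the proximal point algorithm for one convex function, and Contreras and Peypouquet [18] to forward steps for one cocoercive mapping. When the mapping is not a subdifferential, such results restrict the steps, typically to square summable ones. Splitting methods are also viewed as discretizations of a gradient flow in [19]. Our comparison needs no small steps, because its error is bounded by a product of two dissipation integrals, only one of which has to be small. We know of no earlier description of the dependence on the weights.

Several other ideas are borrowed. Definition 2.3 is modelled on the separating half-space conditions of Solodov and Svaiter [20] and Eckstein and Svaiter [21]. Our examples turn slowly through successive coordinate planes, as in [6, 9]. Their analysis uses the Fenchel inequality in the manner of Brezis and Ekeland [22], and an auxiliary functional of the kind used in hypocoercivity [23].

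## 2 Preliminaries

It is convenient to treat all the mappings alike. Let $H$ be a real Hilbert space and let $\mathcal I$ be $\mathbb N$ or a finite initial segment of it. For $j\in\mathcal I$, let $M_j$ be maximal monotone on a Hilbert space $G_j$, and let $L_j:H\to G_j$ be linear with $\|L_j\|\le\Lambda$, where $\Lambda>0$. We always assume that
$$\Omega=\{x\in H:0\in M_j(L_jx)\text{ for all }j\in\mathcal I\}\ne\emptyset, \tag{2.1}$$
and we write $d(x)=\operatorname{dist}(x,\Omega)$. Problem (1.3) is the case $H=H_1$ and
$$M_{2i-1}=\beta_iB_i,\quad L_{2i-1}=I,\qquad M_{2i}=\beta_iK_i,\quad L_{2i}=A. \tag{2.2}$$

**Lemma 2.1** [24]

(i) *If $M$ is maximal monotone, then $Y=I-J_1^M$ is firmly nonexpansive, and $v\in My$ if and only if $v=Y(y+v)$. In particular, $Yx\in M(x-Yx)$, and $Y$ and $M$ have the same zeros. Every everywhere defined firmly nonexpansive mapping is of this form.*

(ii) *If $M=\partial h$, then $Y$ is the gradient of the Moreau envelope $x\mapsto\min_y\{h(y)+\frac12\|x-y\|^2\}$, and the minimum is attained at $x-Yx$. Every convex function with $1$-Lipschitz gradient is such an envelope.*

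(iii) *If a convex function has an $\ell$-Lipschitz gradient $V$, then $\langle Vx-Vy,x-y\rangle\ge\ell^{-1}\|Vx-Vy\|^2$.*

(iv) *Suppose that $\|x_n-z\|$ is nonincreasing for every $z\in\Omega$. Then $d(x_n)$ is nonincreasing, and $x_n$ converges strongly to a point of $\Omega$ if and only if $d(x_n)\to0$. The same holds for curves.*

Put $Y_j=I-J_1^{M_j}$, and give the simplex
$$\Delta=\Big\{w\in(0,1]^{\mathcal I}:\sum_jw_j=1\Big\}$$
the $\ell^1$ metric. For $w\in\Delta$ define
$$F_wx=\sum_jw_jL_j^*Y_jL_jx,\qquad \rho_w(x)^2=\sum_jw_j\|Y_jL_jx\|^2 .$$
The function $\rho_w$ is continuous, its zero set is $\Omega$, and $\|F_wx\|\le\Lambda\rho_w(x)$. Moreover,
$$\langle F_wx-F_wy,x-y\rangle\ge\sum_jw_j\|Y_jL_jx-Y_jL_jy\|^2\ge\Lambda^{-2}\|F_wx-F_wy\|^2. \tag{2.3}$$
Thus $F_w$ is monotone and Lipschitz. The equation
$$p'(t)=-F_wp(t),\qquad t\ge0, \tag{2.4}$$
has a unique solution for each initial value, and the distance between two solutions is nonincreasing. Taking $y\in\Omega$ in (2.3) gives
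$$\int_0^\infty\rho_w(p(t))^2\,dt\le\tfrac12d(p(0))^2. \tag{2.5}$$
Hence a strong limit of $p$ can only lie in $\Omega$.

**Definition 2.2** A weight $w\in\Delta$ is *good* if every solution of (2.4) converges strongly, or equivalently satisfies $d(p(t))\to0$. The set of good weights is denoted by $W$.

We now specify the algorithms to be considered.

**Definition 2.3** Let $\sigma\in(0,1]$. A transition $x\to x^+$ is a *$\sigma$-step* if there is a finite or countable list $(j_\nu,\mu_\nu,y_\nu,v_\nu)$ with the following properties, where $L_\nu=L_{j_\nu}$. First, $\mu_\nu\ge0$, $\sum_\nu\mu_\nu<\infty$, $v_\nu\in M_{j_\nu}y_\nu$ and
$$R:=\sum_\nu\mu_\nu\big(\|v_\nu\|^2+\|L_\nu x-y_\nu\|^2\big)<\infty .$$
Second, $x^+=x-\sum_\nu\mu_\nu L_\nu^*v_\nu$ and
$$\mathcal D:=2\sum_\nu\mu_\nu\langle v_\nu,L_\nu x-y_\nu\rangle-\|x^+-x\|^2\ge\sigma R. \tag{2.6}$$
The *mass* of the index $j$ in this step is $m_j=\sum_{\nu:\,j_\nu=j}\mu_\nu$.

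Condition (2.6) implies $\|x^+-x\|^2\le R$. Expanding the square gives, for every $p\in H$,
$$\|x^+-p\|^2=\|x-p\|^2-\mathcal D-2\sum_\nu\mu_\nu\langle v_\nu,y_\nu-L_\nu p\rangle. \tag{2.7}$$
By monotonicity, we obtain the usual Fejér inequality
$$\|x^+-z\|^2\le\|x-z\|^2-\sigma R,\qquad z\in\Omega. \tag{2.8}$$

**Lemma 2.4**

(i) *Let $\beta,\lambda>0$ and $\lambda\|L_j\|^2<2$. Then $x^+=x-\lambda L_j^*(I-J_\beta^{M_j})L_jx$ is a $\sigma$-step with $\sigma=(2-\lambda\|L_j\|^2)/(\beta+\beta^{-1})$. Its only nonzero mass is $m_j=\lambda\beta$.*

(ii) *A composition of finitely many $\sigma$-steps, of combined mass at most $b$, is a $\sigma/(2+2\Lambda^4b^2)$-step. The masses add.*

(iii) *Let $x\to x^{(i)}$ be $\sigma$-steps of uniformly bounded total mass, and let $\gamma_i\ge0$ with $\sum\gamma_i\le1$. Then $x^+=x+\sum_i\gamma_i(x^{(i)}-x)$ is a $\sigma$-step with masses $\sum_i\gamma_im_j^{(i)}$.*

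*Proof* (i) Take $y=J_\beta^{M_j}L_jx$, $v=(L_jx-y)/\beta$ and $\mu=\lambda\beta$. Then
$$\mathcal D\ge\lambda(2-\lambda\|L_j\|^2)\|L_jx-y\|^2,\qquad R=\lambda(\beta+\beta^{-1})\|L_jx-y\|^2.$$

(ii) Join the lists, and let $\bar R$ be the sum of the individual quantities $R$. By (2.7) the quantities $\mathcal D$ add, so $\mathcal D\ge\sigma\bar R$. By the Cauchy–Schwarz inequality, each intermediate point $x'$ satisfies $\|x'-x\|^2\le\Lambda^2b\bar R$. Therefore $R\le2\bar R+2\Lambda^4b^2\bar R$.

(iii) Multiply the coefficients of the $i$th list by $\gamma_i$ and join the lists. Then $R=\sum\gamma_iR^{(i)}$, which is finite by (2.8). Convexity of $\|\cdot\|^2$ gives $\mathcal D\ge\sum\gamma_i\mathcal D^{(i)}$. □

**Definition 2.5** A *descent method* assigns to each $x_0\in H$ a sequence $\{x_n\}$ whose transitions are $\sigma$-steps, with $\sigma$ independent of $n$ and $x_0$. We write $R_n$ and $m_{n,j}$ for the data of the step $x_n\to x_{n+1}$. At each step the method may make a random choice with countably many outcomes. We denote by $\mathbb E_n$ the expectation conditional on the choices that produced $x_n$.

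The method is *$w$-balanced* if there is $\bar\tau<\infty$ such that, for each $x_0$, there are nonrandom numbers $\tau_n\in(0,\bar\tau]$ with
$$\sum_n\tau_n=\infty,\qquad \mathbb E_nm_{n,j}=\tau_nw_j\quad\text{for all }n,j. \tag{2.9}$$
For a deterministic method the expectations may be omitted.

## 3 Main results

We begin by comparing one step of a method with equation (2.4).

**Lemma 3.1** *Let $x$ be fixed, and let $x\to x^+$ be a possibly random $\sigma$-step with $\mathbb Em_j=\tau w_j$ for all $j$, where $\tau>0$. Then every solution $p$ of (2.4) satisfies*
$$\mathbb E\|x^+-p(\tau)\|^2\le\|x-p(0)\|^2+(3+2\Lambda\sqrt\tau)\,(\mathbb ER)^{1/2}\Big(\int_0^\tau\rho_w(p(t))^2dt\Big)^{1/2}. \tag{3.1}$$

*Proof* Fix $u\in H$ and put $q_j=Y_jL_ju$, so that $q_j\in M_j(L_ju-q_j)$. If $j_\nu=j$, monotonicity gives $\langle v_\nu-q_j,\,y_\nu-L_ju+q_j\rangle\ge0$. Hence
$$\langle v_\nu,y_\nu-L_ju\rangle\ge\langle L_j^*q_j,x-u\rangle-\|q_j\|\big(\|L_jx-y_\nu\|+\|v_\nu\|\big).$$
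Insert this in (2.7), take expectations and apply the Cauchy–Schwarz inequality. Since $2\sqrt2\le3$,
$$\mathbb E\|x^+-u\|^2-\|x-u\|^2\le-2\tau\langle F_wu,x-u\rangle+3\sqrt\tau\,\rho_w(u)(\mathbb ER)^{1/2}. \tag{3.2}$$

Let $P=\int_0^\tau\rho_w(p)^2dt$. The left side of (3.2) is affine in $u$, with Lipschitz constant at most $2\mathbb E\|x^+-x\|\le2(\mathbb ER)^{1/2}$. Also $\|p(\tau)-p(t)\|\le\Lambda\sqrt{\tau P}$ for $t\in[0,\tau]$. Taking $u=p(t)$ and averaging over $[0,\tau]$ therefore gives
$$\mathbb E\|x^+-p(\tau)\|^2-\|x-p(\tau)\|^2\le-2\int_0^\tau\langle F_wp,x-p\rangle\,dt+(3+2\Lambda\sqrt\tau)(P\,\mathbb ER)^{1/2}.$$
By (2.4), the first term on the right equals $\|x-p(0)\|^2-\|x-p(\tau)\|^2$. This proves (3.1). □

**Theorem 3.2** *Let $\Omega\neq\emptyset$ and $w\in\Delta$, and consider a $w$-balanced descent method.*

(i) *If $w\in W$, then for every $x_0$ the sequence $\{x_n\}$ almost surely converges strongly to a point of $\Omega$.*

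(ii) *If $w\notin W$, then for every $\varepsilon\in(0,1)$ there is an $x_0$ such that, with probability at least $1-\varepsilon$, the sequence has no strong limit. This $x_0$ depends on the method only through $\sigma$ and $\bar\tau$.*

*In particular, the method is strongly convergent if and only if $w\in W$.*

*Proof* (I) We first collect three facts.

By (2.8), $d(x_n)$ decreases to a limit $d_\infty$, and $\sum_nR_n\le d(x_0)^2/\sigma$.

If $v\in M_jy$, then $v=Y_j(y+v)$, so $\|Y_jL_jx\|\le2\|v\|+\|L_jx-y\|$. Hence $\tau_n\rho_w(x_n)^2\le5\,\mathbb E_nR_n$, and $\sum\tau_n\rho_w(x_n)^2<\infty$ almost surely. Since $\sum\tau_n=\infty$, a strong limit must lie in $\Omega$. Thus, almost surely, $\{x_n\}$ has a strong limit if and only if $d_\infty=0$.

Finally, fix $N\ge0$, let $p$ solve (2.4) with $p(0)=x_N$, and put $t_n=\tau_N+\dots+\tau_{n-1}$. Apply Lemma 3.1 conditionally at each step, sum, and use the Cauchy–Schwarz inequality. With $c=3+2\Lambda\sqrt{\bar\tau}$, we get
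$$\sup_{n\ge N}\mathbb E\|x_n-p(t_n)\|^2\le c\Big(\mathbb E\sum_{n\ge N}R_n\Big)^{1/2}\Big(\mathbb E\int_0^\infty\rho_w(p)^2dt\Big)^{1/2}. \tag{3.3}$$

(II) Let $w\in W$. Then $d(p(t_n))\to0$, so $d_\infty\le\liminf_n\|x_n-p(t_n)\|$. Fatou's lemma, (3.3) and (2.5) give
$$\mathbb Ed_\infty^2\le c\,d(x_0)\Big(\mathbb E\sum_{n\ge N}R_n\Big)^{1/2}.$$
The right side tends to $0$ as $N\to\infty$. This proves (i).

(III) Let $w\notin W$. There are a solution $\bar p$ of (2.4) and $\delta>0$ with $d(\bar p(t))\ge\delta$ for all $t$. Take $x_0=\bar p(T)$ and $N=0$. On the event $d_\infty=0$ we have $\liminf_n\|x_n-\bar p(T+t_n)\|\ge\delta$. Fatou's lemma and (3.3) now give
$$\delta^2\,\mathbb P(d_\infty=0)\le\frac{c\,d(\bar p(0))}{\sqrt\sigma}\Big(\int_T^\infty\rho_w(\bar p)^2dt\Big)^{1/2}.$$
By (2.5), the right side tends to $0$ as $T\to\infty$. This proves (ii). □

For the GSVIP we obtain the following.

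**Theorem 3.3** *Suppose that (1.3) has a solution. Let $\beta_i,\gamma_i,\lambda_i>0$, with $\sum\gamma_i=1$ and $\sup_i\lambda_i<2/\|A\|^2$, and put*
$$T_i=J^{B_i}_{\beta_i}\big(I-\lambda_iA^*(I-J^{K_i}_{\beta_i})A\big).$$
*In the notation (2.2), let $w\in\Delta$ be proportional to $(\gamma_1,\gamma_1\lambda_1,\gamma_2,\gamma_2\lambda_2,\dots)$. Each of the following methods is strongly convergent if and only if $w\in W$:*

(a) *$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_i\gamma_iT_ix_n$, where $\alpha_n\in[0,1)$ and $\sum(1-\alpha_n)=\infty$;*

(b) *$x_{n+1}=T_{i_n}x_n$, where the $i_n$ are independent and $\mathbb P(i_n=i)=\gamma_i$;*

(c) *when there are $r<\infty$ pairs and $\gamma_i=1/r$, the method $x_{n+1}=T_{\pi_n(r)}\cdots T_{\pi_n(1)}x_n$, with arbitrary permutations $\pi_n$.*

*Proof* By Lemma 2.4(i) and (ii), $x\to T_ix$ is a $\sigma$-step with $\sigma$ independent of $i$. Its masses are $m_{2i-1}=1$ and $m_{2i}=\lambda_i$. Hence (b) is $w$-balanced. So are (a) and (c), by Lemma 2.4(iii) and (ii) respectively. Apply Theorem 3.2. □

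It remains to find out what $W$ can be. Our examples are built from the following functions.

Let $X$ be an $\ell^2$ space over a finite or countable set. Write $X_+$ for its cone of nonnegative vectors and $y_+$ for the positive part of $y$. Let $H=\ell^2(\mathbb N;X)$. In the examples, the subscript $k$ denotes a coordinate of $x=(x_k)_{k\ge1}\in H$. Define
$$\psi_k(x)=\frac12\sum_{l=1}^{k^2}2^{-l}\big\|(x_k\sin\vartheta_{k,l}-x_{k+1}\cos\vartheta_{k,l})_+\big\|^2,\qquad\vartheta_{k,l}=\frac{(2l-1)\pi}{4k^2}.$$
Each $\psi_k$ is convex and nonnegative, vanishes at $0$, and has a $1$-Lipschitz gradient. In particular, $\|\nabla\psi_k\|^2\le2\psi_k$.

**Lemma 3.4** *Let $V:H\to H$ be Lipschitz, let $a_k>0$ be summable, and put $\Psi=\sum_{k\ge1}a_k\psi_k$. Consider the equation $p'=-\nabla\Psi(p)-Vp$.*

(i) *Suppose that $\langle(Vx)_k,x_k\rangle\ge0$ for all $x$ and $k$. Then every solution with $\sum_ka_k\int_0^\infty\|p_k\|^2dt<\infty$ converges strongly to $0$.*

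(ii) *Suppose that, with $a_0=1$,*
$$a_k\le4^{-k^2}a_{k-1},\qquad k\ge1. \tag{3.4}$$
*Suppose also that there are a unit vector $\zeta\in X_+$ and a constant $c$ such that*
$$\langle Vy,u-y\rangle\le c\sum_k4^{-k^2}a_k\|u_k\|^2 \tag{3.5}$$
*whenever $y,u\in H$ and every $u_k$ is a nonnegative multiple of $\zeta$. Then some solution satisfies $\|p(t)\|\ge1/2$ for all $t$.*

*Proof* (i) Let $\Pi_k$ be the projection onto the coordinates greater than $k$. The quantity $\langle\nabla\psi_i(x),\Pi_kx\rangle$ is zero for $i<k$ and nonnegative for $i>k$. For $i=k$, the scalar inequality $(\alpha-\beta)_+\beta\le\alpha^2/4$ shows that it is at least $-\|x_k\|^2/4$. Hence
$$\|\Pi_kp(t)\|^2\le\|\Pi_kp(0)\|^2+\frac{a_k}2\int_0^\infty\|p_k\|^2dt=:\varepsilon_k,$$
and $\varepsilon_k\to0$. The first $k$ coordinates of $p$ are square integrable, so $\liminf_t\|(I-\Pi_k)p(t)\|=0$. Since $\|p(t)\|$ is nonincreasing, $\lim_t\|p(t)\|^2\le\varepsilon_k$ for every $k$.

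(ii) Number the pairs $(k,l)$, $1\le l\le k^2$, lexicographically as $i=1,2,\dots$. Let $e_k$ be the standard basis of $\ell^2$, and let $s_0=e_1$. For $i=(k,l)$ put
$$s_i=\cos\frac{\pi l}{2k^2}\,e_k+\sin\frac{\pi l}{2k^2}\,e_{k+1},\qquad\eta_i=-\sin\vartheta_{k,l}\,e_k+\cos\vartheta_{k,l}\,e_{k+1},$$
$$\theta_i=2\sin\frac{\pi}{4k^2},\qquad c_i=2^{-l}a_k .$$
Then $s_i-s_{i-1}=\theta_i\eta_i$, and $\langle s_{i'},\eta_i\rangle\ge0$ for all $i'\ge i$. The $\theta_i$ are nonincreasing and square summable. By (3.4), $c_{i+1}\le c_i/2$.

Let $s(t)$ run through the segments $[s_{i-1},s_i]$ in order, at constant speed on each, spending time $1/c_i$ on the $i$th. Define $u(t)\in H$ by $u_k(t)=\langle s(t),e_k\rangle\zeta$. Then $1/\sqrt2\le\|u(t)\|\le1$, and
$$\Psi(u(t))=\tfrac12\sum_{i'}c_{i'}\big(-\langle s(t),\eta_{i'}\rangle\big)_+^2 .$$

Suppose that $s(t)$ is on the $i$th segment. The terms with $i'<i$ vanish. For $i'\ge i$ we have $-\langle s(t),\eta_{i'}\rangle\le\|s(t)-s_{i'}\|\le(i'-i+1)\theta_i$. Therefore
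$$\Psi(u)\le\tfrac12c_i\theta_i^2\sum_{r\ge0}2^{-r}(r+1)^2=6c_i\theta_i^2.$$
Since $\zeta\in X_+$, we also have, for every $y\in H$,
$$-\langle u',y\rangle=c_i\theta_i\langle\zeta,\,y_k\sin\vartheta_{k,l}-y_{k+1}\cos\vartheta_{k,l}\rangle\le\tfrac12c_i\theta_i^2+\Psi(y).$$
For any solution $p$, these two estimates, convexity of $\Psi$ and (3.5) give
$$\frac12\frac d{dt}\big(\|p-u\|^2-\|u\|^2\big)=\langle\nabla\Psi(p)+Vp,u-p\rangle-\langle u',p\rangle\le\epsilon(t), \tag{3.6}$$
where $\epsilon(t)=7c_i\theta_i^2+c\sum_k4^{-k^2}a_k\|u_k(t)\|^2$.

The coordinate $u_k$ vanishes after the segment $(k,k^2)$, which ends by time $2^{k^2+1}/a_k$. Thus
$$\int_0^\infty\epsilon\,dt\le7\sum_i\theta_i^2+2c\sum_k2^{-k^2}<\infty .$$
Choose a time $T$ with $\|u(T)\|=1$ and $2\int_T^\infty\epsilon\,dt\le1/25$. Start a solution at time $T$ from $u(T)$. By (3.6), $\|p(t)-u(t)\|\le1/5$ for $t\ge T$, and so $\|p(t)\|\ge1/2$. A shift of time completes the proof. □

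We can now describe all possible sets of good weights. Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 3.5** *Let $\mathcal I$ be finite or countable, and let $E\subset\Delta$. The following are equivalent:*

(i) *$E$ is the set of good weights of a problem (2.1) on a separable Hilbert space;*

(ii) *$E$ is a $G_\delta$ subset of $\Delta$.*

*If (ii) holds, the problem can be chosen with $L_j=I$ for all $j$ and $\Omega=\{0\}$.*

*Proof* (I) We show that (i) implies (ii).

Let $p_{w,x}$ be the solution of (2.4) starting at $x$. Since $\|F_wy-F_{w'}y\|\le\Lambda^2d(y)\|w-w'\|_1$, monotonicity of $F_w$ gives
$$\|p_{w,x}(t)-p_{w',x}(t)\|\le t\Lambda^2d(x)\|w-w'\|_1 .$$
As $d(p_{w,x}(t))$ is nonincreasing in $t$, the set
$$W_x=\{w:d(p_{w,x}(t))\to0\}=\bigcap_{r\ge1}\bigcup_{t\ge0}\{w:d(p_{w,x}(t))<1/r\}$$
is a $G_\delta$ set. The function $x\mapsto\lim_td(p_{w,x}(t))$ is $1$-Lipschitz. Hence $W$ is the intersection of the sets $W_x$ over a countable dense set of points $x$.

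(II) Let $Z$ be a nonempty closed subset of $\Delta$. We construct a problem for which, as step (III) will show, $W=\Delta\setminus Z$.

Put $X'=\mathbb R\oplus\ell^2(\mathcal I)\oplus\mathbb R$, $X''=\ell^2(\mathcal I)\oplus\mathbb R$ and $X=X'\oplus X''$. For $\|w\|_2\le1$, define $N_w:X'\to X''$ and $U_w:X\to X$ by
$$N_w(r,s,q)=(s-rw,\ q-\langle w,s\rangle),\qquad U_w(x',x'')=(-N_w^*x'',\ N_wx').$$
The operator $U_w$ is skew-adjoint, $\|U_w\|\le2$, and it depends affinely and continuously on $w$. Thus $U_w=\sum_jw_jU_{e_j}$ for $w\in\Delta$.

For $z,w\in\Delta$ put
$$\zeta_z=\big((1,z,\|z\|_2^2),0\big)\in X_+,\qquad y_w=\big(0,(-w,1)\big)\in X .$$
Then $\|\zeta_z\|\le2$ and $\|y_w\|\le\sqrt2$, and direct calculation gives
$$U_z\zeta_z=0,\qquad\langle U_w\zeta_z,y_w\rangle=\|z-w\|_2^2. \tag{3.7}$$
Let $\mathcal K$ be the closed convex cone generated by $\{\zeta_z:z\in Z\}$, and let $d_{\mathcal K}$ denote the distance to it.

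Take $a_0=1$, $a_k=4^{-k^2}a_{k-1}$ and $\omega_k=a_{k-1}$. The numbers $64^{k^2}a_k$ are bounded, so for some constant $c$,
$$\omega_k^2\le c\,4^{-k^2}a_k. \tag{3.8}$$
On $H=\ell^2(\mathbb N;X)$ define
$$\Phi(x)=\Psi(x)+\frac12\sum_k\omega_kd_{\mathcal K}(x_k)^2+\frac12\sum_k\omega_k^2\|x_k\|^2,$$
$$Y_jx=\frac17\Big(\nabla\Phi(x)+(\omega_kU_{e_j}x_k)_k\Big).$$

We check that $Y_j$ is firmly nonexpansive. Write $7Y_j=V_1+V_2$, where $V_1$ is the gradient of the first two terms of $\Phi$. The mapping $V_1$ is $2$-Lipschitz, so Lemma 2.1(iii) applies with $\ell=2$. The mapping $V_2$ is linear, and
$$\|V_2x\|^2\le5\sum_k\omega_k^2\|x_k\|^2=5\langle V_2x,x\rangle.$$
The claim follows from $\|\alpha+\beta\|^2\le7(\frac12\|\alpha\|^2+\frac15\|\beta\|^2)$.

By Lemma 2.1(i), $Y_j=I-J_1^{M_j}$ for a maximal monotone $M_j$. Take $L_j=I$. Since $Y_j0=0$ and $7\langle Y_jx,x\rangle\ge\Phi(x)>0$ for $x\neq0$, we have $\Omega=\{0\}$. After a linear change of time, (2.4) becomes $p'=-\nabla\Psi(p)-Vp$, where
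$$(Vx)_k=\omega_k(x_k-P_{\mathcal K}x_k)+\omega_k^2x_k+\omega_kU_wx_k. \tag{3.9}$$

(III) We determine the good weights of this problem.

*Case 1: $w\in Z$.* Let every $u_k$ be a nonnegative multiple of $\zeta_w$. Then $u_k\in\mathcal K$ and $U_wu_k=0$. For every $y\in H$,
$$\langle y_k-P_{\mathcal K}y_k,u_k-y_k\rangle\le0,\qquad\langle y_k,u_k-y_k\rangle\le\tfrac14\|u_k\|^2,\qquad\langle U_wy_k,u_k-y_k\rangle=0 .$$
Together with (3.8), this gives (3.5) for $\zeta=\zeta_w/\|\zeta_w\|$. By Lemma 3.4(ii), $w\notin W$.

*Case 2: $w\notin Z$.* For probability vectors, coordinatewise convergence to $w$ implies $\ell^1$ convergence. Since $Z$ is closed, the number $\delta=\frac12\inf_{z\in Z}\|z-w\|_2^2$ therefore lies in $(0,1]$. By (3.7) and the triangle inequality, $\langle U_wx,y_w\rangle\ge\delta\|x\|$ for $x\in\mathcal K$. Projecting onto $\mathcal K$, we obtain
$$\langle U_wx,y_w\rangle\ge\delta\|x\|-4d_{\mathcal K}(x),\qquad x\in X. \tag{3.10}$$

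Let $p$ be any solution. Since $U_w$ is skew-adjoint, $\frac12\frac d{dt}\|p\|^2\le-\Phi(p)$. Hence $\int_0^\infty\Phi(p)\,dt<\infty$.

Write $p_k'=-\omega_kU_wp_k-r_k$, where $r_k=(\nabla\Phi(p))_k$. With $\psi_0=0$,
$$\|r_k\|\le a_k\sqrt{2\psi_k(p)}+a_{k-1}\sqrt{2\psi_{k-1}(p)}+\omega_kd_{\mathcal K}(p_k)+\omega_k^2\|p_k\| .$$
Since $a_k\le a_{k-1}=\omega_k\le1$, it follows that
$$\sum_k\|r_k\|^2/\omega_k\le16\,\Phi(p). \tag{3.11}$$

Consider the $C^1$ function $\chi(x)=\|x\|\langle x,y_w\rangle$ on $X$. It satisfies $\|\nabla\chi(x)\|\le3\|x\|$ and $\langle\nabla\chi(x),U_wx\rangle=\|x\|\langle U_wx,y_w\rangle$. By (3.10) and Young's inequality,
$$\begin{aligned}\frac d{dt}\chi(p_k)&\le-\delta\omega_k\|p_k\|^2+4\omega_k\|p_k\|d_{\mathcal K}(p_k)+3\|p_k\|\|r_k\|\\&\le-\frac\delta2\omega_k\|p_k\|^2+\frac{16}\delta\omega_kd_{\mathcal K}(p_k)^2+\frac9\delta\frac{\|r_k\|^2}{\omega_k}.\end{aligned}$$
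Integrate over $[0,t]$ and sum over $k$. The boundary terms are bounded, because $\sum_k|\chi(p_k(t))|\le\sqrt2\|p(0)\|^2$. By (3.11), the last two terms contribute at most a constant times $\int_0^\infty\Phi(p)\,dt$. Hence
$$\sum_ka_k\int_0^\infty\|p_k\|^2dt\le\sum_k\omega_k\int_0^\infty\|p_k\|^2dt<\infty .$$
By (3.9), $\langle(Vx)_k,x_k\rangle\ge0$. Lemma 3.4(i) gives $p(t)\to0$, and so $w\in W$.

(IV) We show that (ii) implies (i).

If $E=\Delta$, take $M_j=L_j=I$. Otherwise write $\Delta\setminus E=\bigcup_{r\ge1}Z_r$ with each $Z_r$ nonempty and closed. Let $H^{(r)}$ and $Y_j^{(r)}$ be given by step (II) for $Z_r$. On the separable space $\bigoplus_rH^{(r)}$, the mappings $Y_j=\bigoplus_rY_j^{(r)}$ are firmly nonexpansive and vanish only at $0$. They therefore define a problem with $\Omega=\{0\}$.

Equation (2.4) decouples, and the norm of each component is nonincreasing. By dominated convergence, $w$ is good for the sum if and only if it is good for every summand. Thus $W=\bigcap_r(\Delta\setminus Z_r)=E$. □

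**Corollary 3.6** *Let $\Gamma$ be the simplex of positive probability vectors on a finite or countable set, and let $E$ be a $G_\delta$ subset of $\Gamma\times(0,2)$. There is a consistent problem (1.3) on a separable space, with $A=I$ and $\beta_i=1$, for which the methods (a) and (b) of Theorem 3.3 with $\lambda_i\equiv\lambda$ are strongly convergent exactly when $(\gamma,\lambda)\in E$.*

*In particular, for every $G_\delta$ set $E\subset(0,2)$ there is a problem for which (1.2), with $A=I$ and $\beta=1$, is strongly convergent exactly for the step sizes $\lambda\in(0,2)$ that lie in $E$.*

*Proof* The map $w\mapsto\big((w_{2i-1}+w_{2i})_i,\ w_2/w_1\big)$ is continuous from $\Delta$ to $\Gamma\times(0,\infty)$. It sends $(\gamma_1,\lambda\gamma_1,\gamma_2,\lambda\gamma_2,\dots)/(1+\lambda)$ to $(\gamma,\lambda)$. Apply Theorem 3.5 to the preimage of $E$, and then apply Theorem 3.3. The last assertion is the case of one pair of mappings. □

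The irrational step sizes form a $G_\delta$ set, so they occur as the set of good step sizes. By Baire's theorem the rational ones do not form a $G_\delta$ set, so they cannot occur in a separable space.

## 4 Applications

### 4.1 Application to the split optimization problem

Let $M_j=\partial h_j$, where each $h_j$ is proper, convex and lower semicontinuous. Then $\Omega$ consists of the points $x$ for which $L_jx$ minimizes $h_j$ for every $j$. Normalize $\min h_j=0$, and put
$$\varphi_j(x)=\min_y\big\{h_j(y)+\tfrac12\|L_jx-y\|^2\big\},\qquad g_w=\sum_jw_j\varphi_j .$$
The function $g_w$ is convex and nonnegative, its zero set is $\Omega$, and $\nabla g_w=F_w$. Along a solution of (2.4), $g_w(p(t))$ is nonincreasing and
$$\frac12\frac d{dt}\|x-p(t)\|^2\le g_w(x)-g_w(p(t)),\qquad x\in H. \tag{4.1}$$
Taking $x\in\Omega$ shows that $\int_0^\infty g_w(p)\,dt<\infty$.

In this setting exact balance is unnecessary.

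**Theorem 4.1** *Let every $M_j$ be a subdifferential, and let $\Omega\ne\emptyset$, $w\in\Delta$ and $\kappa\in(0,1]$. Consider a descent method such that, for each $x_0$, there are nonrandom $\tau_n>0$ with $\sum\tau_n=\infty$ and*
$$\mathbb E_nm_{n,j}\le\tau_nw_j\ \text{ for all }j,\qquad\sum_j(\mathbb E_nm_{n,j})\,\varphi_j(x_n)\ge\kappa\tau_ng_w(x_n). \tag{4.2}$$
*Then the method is strongly convergent if and only if $w\in W$. Condition (4.2) holds in particular when $\kappa\tau_nw_j\le\mathbb E_nm_{n,j}\le\tau_nw_j$ for all $n,j$.*

*Proof* Let $u\in H$, $q=Y_jL_ju$ and $v\in\partial h_j(y)$. The subgradient inequality gives
$$\langle v,L_ju-y\rangle\le h_j(L_ju-q)-h_j(y)+\langle v,q\rangle.$$
Now use $2\langle v,q\rangle\le\sigma\|v\|^2+\sigma^{-1}\|q\|^2$, together with $h_j\ge0$ and $\sigma\le1$. For every $x$,
$$2\langle v,L_ju-y\rangle-\sigma\big(\|v\|^2+\|L_jx-y\|^2\big)\le2\sigma^{-1}\varphi_j(u)-2\sigma\varphi_j(x).$$
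By (2.6), (2.7) and (4.2),
$$\mathbb E_n\|x_{n+1}-u\|^2\le\|x_n-u\|^2+2\sigma^{-1}\tau_ng_w(u)-2\sigma\kappa\tau_ng_w(x_n). \tag{4.3}$$
Taking $u\in\Omega$ gives $\mathbb E\sum\tau_ng_w(x_n)<\infty$. Hence, almost surely, a strong limit must lie in $\Omega$.

Fix $N\ge0$ and $s>0$. Let $p$ solve (2.4) with $p(0)=x_N$, and put $u_n=p\big(s(\tau_N+\dots+\tau_{n-1})\big)$. By (4.1),
$$\|x_n-u_{n+1}\|^2\le\|x_n-u_n\|^2+2s\tau_n\big(g_w(x_n)-g_w(u_{n+1})\big).$$
Combining this with (4.3) for $u=u_{n+1}$, we get
$$\mathbb E_n\|x_{n+1}-u_{n+1}\|^2\le\|x_n-u_n\|^2+2\tau_n\big[(s-\sigma\kappa)g_w(x_n)+(\sigma^{-1}-s)g_w(u_{n+1})\big].$$

If $w\in W$, take $s=\sigma^{-1}$. Then
$$\sup_{n\ge N}\mathbb E\|x_n-u_n\|^2\le\frac2\sigma\,\mathbb E\sum_{n\ge N}\tau_ng_w(x_n)\to0\quad\text{as }N\to\infty.$$
As in step (II) of the proof of Theorem 3.2, $d(x_n)\to0$ almost surely.

If $w\notin W$, take $\bar p$ as in step (III) of that proof, and let $s=\sigma\kappa$, $N=0$ and $x_0=\bar p(T)$. Then
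$$\sup_n\mathbb E\|x_n-u_n\|^2\le\frac2{\sigma^2\kappa}\int_T^\infty g_w(\bar p)\,dt\to0\quad\text{as }T\to\infty.$$
As in that step, the probability of strong convergence tends to $0$. □

Theorem 4.1 covers (1.4) with $\xi_n=0$ whenever the ratios $\gamma_{n,i}/\gamma_i$ lie between two positive constants and the $\lambda_{n,i}$ lie in a compact subinterval of $(0,2/\|A\|^2)$. The parameters may otherwise vary arbitrarily with $n$.

Call $w,w'\in\Delta$ *comparable* if the ratios $w_j/w_j'$ lie between two positive constants. The next theorem shows that this is exactly the right condition.

**Theorem 4.2** *For $w,w'\in\Delta$, the following are equivalent:*

(i) *$w$ and $w'$ are comparable;*

(ii) *for every consistent split optimization problem, $w\in W$ implies $w'\in W$.*

*In particular, for finitely many functions $W$ is empty or equal to $\Delta$. For countably many functions and separable $H$, it is empty or a dense $G_\delta$ set.*

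*Proof* Assume (i). By Lemma 2.4, $x_{n+1}=x_n-\Lambda^{-2}F_{w'}x_n$ is a $w'$-balanced descent method. It also satisfies (4.2) for $w$. Theorems 4.1 and 3.2 give (ii).

Assume that (i) fails, so that $\mathcal I=\mathbb N$. We use Lemma 3.4 with $X=\mathbb R$ and take $L_j=I$. By Lemma 2.1(ii), we may prescribe the $\varphi_j$ as any nonnegative convex functions that vanish at $0$ and have $1$-Lipschitz gradients. Those not specified below are zero. In both cases $\Omega=\{0\}$.

*Case 1: $\inf_jw_j'/w_j=0$.* Choose distinct indices $j_k\ge2$ with $w'_{j_k}\le4^{-k^2}w_{j_k}$. Then choose $a_k\in(0,w_{j_k}]$ satisfying (3.4), and put
$$\varphi_1=\sum_ka_k\psi_k,\qquad\varphi_{j_k}(x)=\frac{a_k}{2w_{j_k}}x_k^2 .$$
We have $g_w(x)\ge\frac12\sum a_kx_k^2$, and $g_w$ is integrable along each solution for the weight $w$. Lemma 3.4(i), with coefficients $w_1a_k$, gives $w\in W$.

On the other hand, $F_{w'}/w_1'=\nabla\Psi+V$, where $V$ is diagonal with entries between $0$ and $4^{-k^2}a_k/w_1'$. Since $y_k(u_k-y_k)\le u_k^2/4$, condition (3.5) holds. Hence $w'\notin W$.

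*Case 2: $\inf_jw_j/w_j'=0$.* Choose distinct $j_k\ge2$ with $w_{j_k}\le4^{-k^2}w'_{j_k}$. Then choose $a_k\in(0,w'_{j_k}]$ satisfying (3.4), and put
$$\varphi_1(x)=\frac12\sum_k4^{-k^2}a_kx_k^2,\qquad\varphi_{j_k}=\frac{a_k}{w'_{j_k}}\psi_k .$$
Now $F_{w'}=\nabla\Psi+w_1'\nabla\varphi_1$, so Lemma 3.4(ii) gives $w'\notin W$. In $g_w$, the coefficient of $\psi_k$ is positive and at most $4^{-k^2}a_k$, while $g_w\ge w_1\varphi_1$. Lemma 3.4(i) gives $w\in W$.

Thus (ii) fails in both cases. Finally, all weights are comparable when $\mathcal I$ is finite, and every comparability class is dense in $\Delta$. Together with Theorem 3.5, this proves the last assertions. □

### 4.2 Application to the split feasibility problem

Let $D_j\subset G_j$ be closed convex sets, and let $h_j$ be their indicator functions. Then
$$\Omega=\{x:L_jx\in D_j\text{ for all }j\},\qquad Y_j=I-P_{D_j},\qquad\varphi_j(x)=\tfrac12\operatorname{dist}(L_jx,D_j)^2.$$

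**Theorem 4.3** *Let $\mathcal I$ be finite, let every $L_j$ be nonzero, and let $\Omega\neq\emptyset$. For each $j$, let the numbers $\lambda_{n,j}$ lie in a compact subinterval of $(0,2/\|L_j\|^2)$. Put*
$$S_{n,j}=I-\lambda_{n,j}L_j^*(I-P_{D_j})L_j .$$
*Then either all of the following methods are strongly convergent, for all such choices of parameters, or none is:*

(a) *$x_{n+1}=S_{n,j_n}x_n$, where for some fixed $\ell$ every index occurs in every $\ell$ consecutive steps;*

(b) *$x_{n+1}=S_{n,j_n}x_n$, where $j_n$ maximizes $\operatorname{dist}(L_jx_n,D_j)$;*

(c) *$x_{n+1}=S_{n,j_n}x_n$, where the $j_n$ are independent and identically distributed with full support;*

(d) *$x_{n+1}=\sum_j\gamma_{n,j}S_{n,j}x_n$, where $\sum_j\gamma_{n,j}=1$ and $\inf_{n,j}\gamma_{n,j}>0$;*

(e) *the extrapolated method of Pierra's type [25], $x_{n+1}=x_n-\tau_nF_wx_n$, where $w\in\Delta$ and $\tau_n=\rho_w(x_n)^2/\|F_wx_n\|^2$ (with $\tau_n=1$ if $x_n\in\Omega$).*

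*Proof* By Theorem 4.2, $W$ is empty or equal to $\Delta$. It suffices to check the hypotheses of Theorem 4.1 for each method.

By Lemma 2.4, (b), (c) and (d) are descent methods with bounded masses. In (c) and (d) the expected masses are also bounded away from zero. In (b), the second inequality of (4.2) follows from $\varphi_{j_n}(x_n)\ge g_w(x_n)$.

In (a), group the steps into blocks of length $\ell$. Lemma 2.4(ii) gives a descent method with masses between two positive constants. By Lemma 2.1(iv), strong convergence at the ends of the blocks is equivalent to strong convergence of the whole sequence.

In (e), (2.3) shows that $F_wx\ne0$ outside $\Omega$, and there $\tau_n\ge\Lambda^{-2}$. Use $\mu_j=\tau_nw_j$, $y_j=P_{D_j}L_jx_n$ and $v_j=L_jx_n-y_j$. Then $\mathcal D=\tau_n\rho_w(x_n)^2=R/2$, and (4.2) holds with $\kappa=1$. □

In particular, strong convergence of the CQ algorithm (1.1) does not depend on $\lambda$, in contrast with Corollary 3.6. For any two intersecting closed convex sets, alternating projections are strongly convergent if and only if averaged projections are. Hundal's example [9] therefore defeats every method in Theorem 4.3. For averaged projections this was shown in [10].

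Positive results transfer as well.

**Corollary 4.4** *Let $\mathcal I$ be finite or countable, and let every $M_j$ be odd, that is, $M_j(-y)=-M_jy$. Then $W=\Delta$. In particular, successive projections onto independent, identically distributed choices from countably many nonempty closed convex sets $D_j=-D_j$ converge strongly almost surely, whatever the distribution.*

*Proof* The mappings $Y_j$ are odd, so $0\in\Omega$. By (2.3), $I-\Lambda^{-2}F_w$ is odd and firmly nonexpansive. The iterates of such a mapping converge strongly from every point, by the theorem of Baillon, Bruck and Reich [13]. Theorem 3.2 gives $w\in W$. For the last assertion, discard the sets of probability zero and apply Theorem 3.2 with $w$ equal to the sampling distribution. □

### 4.3 Application to the zeros of a sum of monotone mappings

**Theorem 4.5** *Let $M$ be maximal monotone with $M^{-1}(0)\ne\emptyset$. Either all of the following methods are strongly convergent, for all admissible parameters and decompositions, or none is:*

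(a) *the proximal point algorithm $x_{n+1}=J^M_{\beta_n}x_n$, with $\beta_n$ in a compact subinterval of $(0,\infty)$;*

(b) *Tseng's method [26], $y_n=J^B_\lambda(x_n-\lambda Vx_n)$, $x_{n+1}=y_n-\lambda(Vy_n-Vx_n)$, where $M=B+V$, $B$ is maximal monotone, $V:H\to H$ is monotone and $\ell$-Lipschitz, and $0<\lambda<1/\ell$;*

(c) *the forward–backward method $x_{n+1}=J^B_\lambda(x_n-\lambda Vx_n)$, where $M=B+V$, $B$ is maximal monotone, $\beta V:H\to H$ is firmly nonexpansive, and $0<\lambda<2\beta$.*

*Proof* First take $\mathcal I=\{1\}$, $M_1=M$ and $L_1=I$. Method (a) is balanced by Lemma 2.4(i). In (b), $v=(x_n-x_{n+1})/\lambda$ belongs to $My_n$, and $\lambda\|v\|\le2\|x_n-y_n\|$. With mass $\lambda$,
$$\mathcal D=\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2\ge(1-\lambda^2\ell^2)\|x_n-y_n\|^2 .$$
So (b) is a balanced descent method, and Theorem 3.2 shows that (a) and (b) are equivalent.

In (c), monotonicity of $B$ and firm nonexpansiveness of $\beta V$ imply that $V$ has a single value $v^*$ on $M^{-1}(0)$. Put $M_1=B+v^*$, and define $M_2$ by $I-J_\beta^{M_2}=\beta(V-v^*)$. The common zeros of $M_1$ and $M_2$ are the zeros of $M$. Method (c) reads
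$$x_{n+1}=J_\lambda^{M_1}\big(x_n-\tfrac\lambda\beta(I-J^{M_2}_\beta)x_n\big).$$
By Lemma 2.4, it is $(\frac12,\frac12)$-balanced for this pair.

Now let $x^+=J_1^Mx$. Then $x-x^+=v_1+v_2$, where $v_1\in M_1x^+$ and $v_2=Vx^+-v^*\in M_2(x^+-\beta v_2)$. With both masses equal to $1$,
$$\mathcal D=\|x-x^+\|^2+2\beta\|v_2\|^2,$$
which dominates a fixed positive multiple of $R$. Hence the iteration of $J_1^M$ is also $(\frac12,\frac12)$-balanced, and Theorem 3.2 applies again. □

**Remark 4.6** The equivalences above concern convergence from all starting points. They do not assert that two methods behave alike from the same starting point, or that they converge at the same rate. Methods that carry additional variables, such as inertial and primal–dual methods, are not treated here.
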